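\documentclass[conference,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\DeclareMathOperator{\id}{id}

\newtheorem{lem}{Lemma}[section]
\newtheorem{theo}[lem]{Theorem}

\title{An elementary proof of the hierarchical restricted isometry
property for blind deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bi-sparse blind deconvolution, an $s$-sparse filter $h\in\R^\mu$ and a
$\sigma$-sparse signal $b\in\R^n$ are to be determined from the convolution
$h*(Qb)$. A theorem of Flinth, Roth, Gro\ss, Eisert and Wunder states that,
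under a Gaussian model for $Q$, the lifted convolution is almost isometric on
hierarchically sparse vectors once
$\mu\gtrsim s^2\log(\mu)+s^2\sigma\log(n)$. The existing arguments rest on
generic chaining. We give a self-contained proof of about one page, based on
the Cauchy--Schwarz inequality, a Chernoff bound and a single random test
vector. It uses no chaining, covering numbers or Fourier analysis. It also
yields explicit constants, a slightly smaller isometry constant and a better
dependence on the failure probability. The same argument covers simultaneous
deconvolution and demixing.
\end{abstract}

\section{Introduction}
A receiver who observes a message $x\in\R^\mu$ only through an unknown channel
filter $h\in\R^\mu$ faces a \emph{blind deconvolution problem}: both factors
have to be inferred from the circular convolution
\begin{align*}
  [h*x]_i=\sum_{k\in[\mu]}h_kx_{i-k}\,.
\end{align*}
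Here $[\mu]=\{0,\dots,\mu-1\}$, and indices are read modulo $\mu$. In the
\emph{bi-sparse} setting, the channel has few paths, so that $h$ is
$s$-sparse, and $x=Qb$ encodes a $\sigma$-sparse signal $b\in\R^n$ through a
known matrix $Q\in\R^{\mu,n}$. Throughout, $1\le s\le\mu$ and
$1\le\sigma\le n$.

Flinth, Roth, Gro\ss, Eisert and Wunder gave a recovery guarantee for this
problem in which neither support is known \cite[Thm.~II.1]{source}. The
purpose of this work is to prove their theorem by elementary means.
\smallskip

{\bf Hierarchical sparsity.}
We write elements of $\R^\mu\otimes\R^n$ as block vectors
$w=(w_k)_{k\in[\mu]}$ with $w_k\in\R^n$, so that $h\otimes b$ has the blocks
$h_kb$. Convolution with the standard basis vector $e_k$ is the cyclic shift
by $k$. Hence, the linear map
\begin{align*}
  \calC(w)=\sum_{k\in[\mu]}e_k*(Qw_k)
\end{align*}
satisfies $\calC(h\otimes b)=h*(Qb)$. A block vector is
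\emph{$(s,\sigma)$-sparse} if it has at most $s$ non-zero blocks, each with at
most $\sigma$ non-zero entries. The tensor $h\otimes b$ is of this kind.

The \emph{hierarchical restricted isometry property} (HiRIP) is quantified by
$\delta_{(s,\sigma)}(\calC)$, the least $\delta\ge0$ such that
\begin{align*}
  \abs{\norm{\calC(w)}^2-\norm{w}^2}\le\delta\norm{w}^2
\end{align*}
for all $(s,\sigma)$-sparse $w$, where $\norm{\cdot}$ is the Euclidean norm.
The usual RIP constant $\delta_\sigma(A)$ of a matrix $A$ is defined in the
same way, with $\sigma$-sparse vectors. If
$\delta_{(3s,3\sigma)}(\calC)<1/\sqrt3$, the hierarchical hard-thresholding
pursuit (HiHTP) recovers every $(s,\sigma)$-sparse $w$ from $\calC(w)$, see
Ref.~\cite{hiHTP} and Ref.~\cite[Thm.~1.1]{hierarchical}. A bound on the HiRIP
constants is therefore a recovery guarantee.
\smallskip

{\bf Previous work.}
The hierarchical approach to blind deconvolution goes back to
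Ref.~\cite{secure}. The proof sketched in Ref.~\cite{source} splits a random
process indexed by block Toeplitz matrices into two parts, applies generic
chaining, and estimates Talagrand's $\gamma$-functionals through Toeplitz
theory.

Flinth, Roth and Wunder \cite[Thm.~II.1]{journal} later gave a complete proof
of the same conclusion, also for sub-Gaussian entries, with a sample
complexity that is of order $s\sigma$ up to logarithmic factors. Their proof
combines the chaining theorem for chaos processes of Krahmer, Mendelson and
Rauhut \cite{KMR} with an entropy integral and two covering number estimates,
one of them by Maurey's empirical method. Their sample complexity is the
better one for large $s$, and we do not reprove it. Our subject is the theorem
of Ref.~\cite{source}.

For a single random Toeplitz matrix, RIP bounds that are quadratic in the
sparsity have long been available by elementary methods \cite{haupt}. Closest
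to our argument is the work of Sanandaji, Vincent and Wakin \cite{SVW}. They
derive a concentration inequality for one fixed vector from the spectrum of a
covariance matrix, and remark that covering estimates turn it into a quadratic
RIP bound. Our Lemma~\ref{lem:one} is a block version of their inequality. Its
proof follows theirs, except that the spectrum is bounded without a Fourier
transform.

Passing from one vector to a union of subspaces is the strategy of
Refs.~\cite{BDDW,BD}, which Ref.~\cite{hiHTP} applies to the HiRIP of
unstructured Gaussian matrices. Our Lemma~\ref{lem:all} is an averaged form of
the volume argument behind the nets used there. Detecting an extreme
eigenvalue with a random vector is also a classical idea \cite{dixon}. The
contribution of the present work is to show that these simple ingredients give
the whole theorem. We prove all of them below.
\smallskip

{\bf Outline.}
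Sec.~\ref{sec:main} contains the theorem, a discussion and the complete proof.
Sec.~\ref{sec:multi} carries the argument over to several users.

\section{Main Result}\label{sec:main}
We work with the measurement model of Ref.~\cite{source}.
\smallskip

{\bf Random model for $Q$.}
Let $Q=UA$, where $A\in\R^{m,n}$ is any fixed matrix and $U\in\R^{\mu,m}$ has
independent $\calN(0,\mu^{-1})$ entries. We abbreviate
\begin{align*}
  L=\binom{\mu}{s}\binom{n}{\sigma}^{s},\qquad H=\log(3^{s\sigma}L)\,.
\end{align*}
Thus, $L$ counts the supports consisting of $s$ blocks with $\sigma$ positions
in each.

\begin{theo}\label{th:main}
Let $\delta_0\in(0,1)$ and $\epsilon>0$. If
\begin{align}
  \mu\ge32\,s\,\delta_0^{-2}\left(H+\log(\epsilon^{-1})\right),
  \label{eq:cond}
\end{align}
then, with probability at least $1-\epsilon$,
\begin{align}
  \delta_{(s,\sigma)}(\calC)\le(1+\delta_\sigma(A))\,\delta_0
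  +\delta_\sigma(A)\,. \label{eq:concl}
\end{align}
For $\mu n\ge2$, condition \eqref{eq:cond} holds in particular if
\begin{multline}
  \mu\ge160\left(s^2\log(\mu)+s^2\sigma\log(n)\right)\\
  \cdot\delta_0^{-2}\max(1,\log(\epsilon^{-1}))\,. \label{eq:orig}
\end{multline}
\end{theo}

{\bf Discussion.}
Condition \eqref{eq:orig} is the hypothesis of Ref.~\cite[Thm.~II.1]{source},
with the universal constant made explicit. The conclusion there has
$(1+\delta_\sigma(A))^2$ in place of $1+\delta_\sigma(A)$, so it follows from
\eqref{eq:concl}. (The scalar case $\mu=n=1$, in which the right-hand side of
\eqref{eq:orig} vanishes, has to be excluded there as well.) Condition
\eqref{eq:cond} asks for less in two respects. The term $\log(\epsilon^{-1})$
enters additively, and
\begin{align*}
  H\le s\log(e\mu/s)+s\sigma\log(3en/\sigma)\,.
\end{align*}

The proof also explains the scaling $s^2\sigma$. On a fixed vector with $s$
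non-zero blocks, the convolution obeys the same concentration bound as an
unstructured Gaussian matrix with $\mu/s$ rows, and such a matrix has the
HiRIP once its number of rows is of order $H$. The first statement is sharp.
If $s$ divides $\mu$, $h$ is the normalized indicator of the multiples of
$\mu/s$, and $\norm{Ab}=1$, then $h*(Qb)$ consists of $s$ copies of $\mu/s$
independent $\calN(0,\mu^{-1})$ variables.
\smallskip

{\bf Proof.}
For block vectors $v=(v_k)_{k\in[\mu]}$ with $v_k\in\R^m$, put
\begin{align*}
  Z(v)=\sum_{k\in[\mu]}e_k*(Uv_k),\quad q(v)=\norm{Z(v)}^2-\norm{v}^2.
\end{align*}
We first show that the quadratic form $q$ is rarely large at a given vector.

\begin{lem}\label{lem:one}
If $v$ has at most $s$ non-zero blocks and $0<t\le1$, then
\begin{align*}
  \Prob\left(\abs{q(v)}>t\norm{v}^2\right)\le2e^{-\mu t^2/(8s)}.
\end{align*}
\end{lem}

\begin{proof}
We may assume that $\norm{v}=1$. The vector $Z=Z(v)$ is centred Gaussian. Its
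$i$-th entry $\sum_{k,j}U_{i-k,j}\,v_k(j)$ involves each entry of $U$ once,
and thus has variance $1/\mu$. Each summand $Z_k=e_k*(Uv_k)$ has the law
$\calN(0,\mu^{-1}\norm{v_k}^2\id)$, and at most $s$ of them are non-zero. For
a unit vector $z$, Cauchy--Schwarz therefore gives
\begin{align*}
  \E\langle z,Z\rangle^2\le s\sum_k\E\langle z,Z_k\rangle^2=\frac{s}{\mu}\,.
\end{align*}
Hence, the eigenvalues of the covariance matrix of $Z$ obey
\begin{align}
  \sum_i\lambda_i=1,\qquad 0\le\lambda_i\le\frac{s}{\mu}\,.
  \label{eq:spectrum}
\end{align}

The rest is the standard Chernoff bound, cf.\ Refs.~\cite{LM,SVW}. The
variable $q(v)$ has the law of $\sum_i\lambda_i(g_i^2-1)$ with independent
standard Gaussians $g_i$. For $\abs{\alpha}\le1/4$,
\begin{align*}
  \E e^{\alpha(g_i^2-1)}=\frac{e^{-\alpha}}{\sqrt{1-2\alpha}}
  =\exp\sum_{j\ge2}\frac{(2\alpha)^j}{2j}\le e^{2\alpha^2}.
\end{align*}
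Let $\theta=\mu t/(4s)$. By \eqref{eq:spectrum}, $\theta\lambda_i\le1/4$ and
$\sum_i\lambda_i^2\le s/\mu$. Markov's inequality now yields, for either sign,
\[
  \Prob(\pm q(v)>t)\le e^{-\theta t+2\theta^2s/\mu}=e^{-\mu t^2/(8s)}.
  \qedhere
\]
\end{proof}

A quadratic form that is large somewhere is large on a whole cone, so a random
test vector has a chance of noticing it. This makes the estimate uniform.

\begin{lem}\label{lem:all}
Let $q$ be a random quadratic form on a Euclidean space, let $T$ be a union of
$L$ fixed subspaces of dimension at most $r$, and let $\delta>0$. Suppose that
\begin{align*}
  \Prob\left(\abs{q(v)}>\tfrac{\delta}{2}\norm{v}^2\right)\le2p
  \quad\text{for each }v\in T.
\end{align*}
Then the event $F$ that $\abs{q(v)}>\delta\norm{v}^2$ for some $v\in T$ has
probability at most $3^rLp$.
\end{lem}

\begin{proof}
Independently of $q$, pick one of the $L$ subspaces uniformly at random, and
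then pick $\xi$ uniformly from the ball of radius $3$ around the origin of
that subspace.

Fix a realization of $q$ in $F$. On one of the subspaces, say $V$, the
restriction of $q$ has an eigenvalue $\lambda$ of largest modulus with
$\abs{\lambda}>\delta$. Let $u\in V$ be a unit eigenvector for $\lambda$. If
$v\in V$ makes an angle $\varphi$ with $u$, splitting $v$ into its components
along $u$ and orthogonal to $u$ gives
\begin{align*}
  \abs{q(v)}\ge\abs{\lambda}(\cos^2\varphi-\sin^2\varphi)\norm{v}^2.
\end{align*}
On the two unit balls in $V$ with centres $\pm2u$, we have
$\sin\varphi\le1/2$, and hence $\abs{q(v)}>\frac{\delta}{2}\norm{v}^2$. These
balls are disjoint, and each fills a fraction $3^{-\dim V}\ge3^{-r}$ of the
ball of radius $3$. Consequently,
\begin{align*}
  \frac{2}{3^rL}\,\Prob(F)
  \le\Prob\left(\abs{q(\xi)}>\tfrac{\delta}{2}\norm{\xi}^2\right)\le2p\,,
\end{align*}
where the first inequality follows by conditioning on $q$, and the second by
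conditioning on $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $T$ be the set of all $v=(Aw_k)_{k\in[\mu]}$ with $w$ being
$(s,\sigma)$-sparse. It is a union of $L$ subspaces of dimension at most
$s\sigma$, one for each support, and its elements have at most $s$ non-zero
blocks. By Lemma~\ref{lem:one} with $t=\delta_0/2$ and Lemma~\ref{lem:all},
the bound $\abs{q(v)}\le\delta_0\norm{v}^2$ holds on all of $T$, except with
probability at most
\begin{align*}
  3^{s\sigma}L\,e^{-\mu\delta_0^2/(32s)}
  =e^{H-\mu\delta_0^2/(32s)}\le\epsilon\,.
\end{align*}
Assume that it holds. We account for $A$ as in Ref.~\cite{journal}. If $w$ is
an $(s,\sigma)$-sparse unit vector and $v=(Aw_k)_k$, then $\calC(w)=Z(v)$, and
summing over the blocks gives $\abs{\norm{v}^2-1}\le\delta_\sigma(A)$. Thus,
\begin{align*}
  \abs{\norm{\calC(w)}^2-1}&\le\abs{q(v)}+\abs{\norm{v}^2-1}\\
  &\le(1+\delta_\sigma(A))\,\delta_0+\delta_\sigma(A)\,,
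\end{align*}
which is \eqref{eq:concl}.

Finally, let $\mu n\ge2$ and $\ell=\log(\mu)+\sigma\log(n)$. Then
$\ell\ge\sigma\log2$, since $n=1$ forces $\sigma=1$. It follows that
$H\le s\ell+s\sigma\log3\le3s\ell$ and $1\le2s\ell$. Hence,
$H+\log(\epsilon^{-1})\le5s\ell\max(1,\log(\epsilon^{-1}))$, and
\eqref{eq:orig} implies \eqref{eq:cond}.
\end{proof}

\section{Multiuser case}\label{sec:multi}
Ref.~\cite{source} also treats superpositions of several convolutions. These
require no further tools.
\smallskip

{\bf A multi-user model.}
User $i\in[N]$ encodes with $Q_i=U_iA$, where $U_i$ is distributed as $U$. Let
$\calC_i$ be the corresponding lifted convolution. A matrix $D\in\R^{M,N}$
with columns $d_i$ describes how the users are mixed at $M$ antennas. The
receiver observes
\begin{align*}
  \calM(W)=\sum_{i\in[N]}d_i\otimes\calC_i(w^i),\qquad W=(w^i)_{i\in[N]}\,.
\end{align*}
For $1\le S\le N$, we call $W$ \emph{$(S,s,\sigma)$-sparse} if at most $S$ of
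the $w^i$ are non-zero and each is $(s,\sigma)$-sparse. The constant
$\delta_{(S,s,\sigma)}(\calM)$ is defined accordingly.
\smallskip

{\bf Theoretical guarantee.}
Part (i) below is the guarantee of Ref.~\cite[Sec.~III]{source} with an
explicit condition on $\mu$. Its deterministic step is due to
Ref.~\cite[Thm.~2.1]{hierarchical}. Part (ii) needs no RIP of $D$ and applies
even to one antenna, at the price of a larger $\mu$. That incoherent encoders
can relieve the mixing matrix was observed in
Ref.~\cite[Sec.~3]{hierarchical}.

\begin{theo}
Let $\delta_0\in(0,1)$ and $\epsilon>0$, and let $\delta$ be the right-hand
side of \eqref{eq:concl}.
\begin{enumerate}
\item[(i)] If $\mu\ge32s\delta_0^{-2}(H+\log(N/\epsilon))$, then, with
probability at least $1-\epsilon$,
\begin{align*}
  \delta_{(S,s,\sigma)}(\calM)\le\delta+(1+\delta)\,\delta_S(D)\,.
\end{align*}
\item[(ii)] If the $U_i$ are independent, all $d_i$ are unit vectors, and
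\begin{align*}
  \mu\ge32s\delta_0^{-2}\left(SH+S\log(N)+\log(\epsilon^{-1})\right),
\end{align*}
then $\delta_{(S,s,\sigma)}(\calM)\le\delta$ with probability at least
$1-\epsilon$.
\end{enumerate}
\end{theo}

\begin{proof}
(i) By Theorem~\ref{th:main} and a union bound, with probability at least
$1-\epsilon$ we have $\delta_{(s,\sigma)}(\calC_i)\le\delta$ for all $i$. For
an $(S,s,\sigma)$-sparse unit vector $W$, the number
$\eta=\sum_i\norm{\calC_i(w^i)}^2$ then obeys $\abs{\eta-1}\le\delta$. At time
$k\in[\mu]$, the antennas record $D$ applied to the $S$-sparse vector
$([\calC_i(w^i)]_k)_{i\in[N]}$. Summing over $k$ gives
$\abs{\norm{\calM(W)}^2-\eta}\le\delta_S(D)\eta$, and the claim follows.

(ii) Define $Z^i$ as $Z$, with $U_i$ in place of $U$. Suppose that each $v^i$
has at most $s$ non-zero blocks and that $\sum_i\norm{v^i}^2=1$. By
\eqref{eq:spectrum}, the covariance of $d_i\otimes Z^i(v^i)$ has trace
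$\norm{v^i}^2$ and operator norm at most $s\norm{v^i}^2/\mu$. Covariances of
independent vectors add, so \eqref{eq:spectrum} also holds for the Gaussian
vector $\sum_id_i\otimes Z^i(v^i)$. Its squared norm therefore satisfies the
tail bound of Lemma~\ref{lem:one}. We conclude as in the proof of
Theorem~\ref{th:main}, now with at most $(NL)^S$ subspaces of dimension at
most $Ss\sigma$.
\end{proof}

\section*{Conclusion}
The HiRIP of the lifted convolution at the sample complexity of
Ref.~\cite{source} follows from two facts. The image of a unit vector with $s$
non-zero blocks is Gaussian, with total variance one and variance at most
$s/\mu$ in every direction. A quadratic form in $r$ variables attains half of
its maximal modulus in at least a fraction $2\cdot3^{-r}$ of all directions.
Since the first fact is sharp for periodic filters, the near-linear dependence
on $s$ of Ref.~\cite{journal} cannot be reached by improving
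Lemma~\ref{lem:one} alone. We leave open whether that bound has a comparably
short proof.

\end{document}
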